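# A Short Proof of Convergence for Diffusion Processes on Implicit Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph Laplacian of a point cloud sampled from a manifold defines a stochastic differential equation in the ambient space. Kawasaki-Borruat, Grotehans, Vandergheynst and Gosztolai call its solutions Implicit Manifold-valued Diffusions (IMDs). Their main theorem states that the graph Laplacian converges to the Laplace–Beltrami operator in the strong resolvent sense, and that IMDs converge in law to the corresponding manifold diffusion. We give a short, self-contained proof. The operator limit follows from one summation by parts, and the path limit from one Gronwall estimate. The argument needs no Mosco convergence, semigroups or tightness. It gives mean-square convergence of the paths, uniformly on bounded time intervals, and also covers the Euler–Maruyama scheme.

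## 1 Introduction

A diffusion on a manifold $\mathcal M\subset\mathbb R^n$ can be written as a stochastic differential equation (SDE) in $\mathbb R^n$ once the tangent projectors and the Laplacians of the coordinate functions are known. When only a sample of $\mathcal M$ is available, Kawasaki-Borruat et al. [1] estimate both from the random walk Laplacian of a proximity graph. Their main result [1, Theorem 2] asserts that the operator and the resulting process have the correct large-sample limits.

The proof in [1] imports two comparison inequalities for Dirichlet forms [2, Lemmas 13 and 14], one of which requires a specially constructed interpolation operator. It then passes through Mosco convergence, the Kuwae–Shioya theory [3], convergence of semigroups, finite-dimensional distributions and tightness.

Here we estimate the errors directly. The paper makes three contributions.

- **Operator limit by summation by parts.** Up to a uniformly small term, the error of the graph Laplacian on a smooth function is the divergence of a small, explicit edge flux. The Cauchy–Schwarz inequality then gives resolvent convergence.
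- **Path limit by coupling.** We drive the IMD and its limit with the same Brownian motion. Only the limiting coefficients need to be Lipschitz. The estimated ones may be discontinuous and degenerate.
- **Discretization by the same estimate.** The Euler–Maruyama scheme converges without the uniform Lipschitz hypothesis of [1, Theorem 3].

## 2 Related Works

**Variational limits of graph Laplacians.** Discrete and continuous energies are compared through a partition into cells in [2, 4, 5]. From these works we take the cells and the device of bracketing the graph weights between two perturbed kernels. We do not use their energy inequalities.

**Pointwise limits.** Pointwise consistency for radii $\epsilon$ with $N\epsilon^{d+2}/\log N\to\infty$ is well known [6, 7, 8]. Lemmas 1 and 3 below are versions of the standard argument, included with proofs. Ting, Huang and Jordan [7] already argue through drift and diffusion coefficients, and Cheng and Wu [9] obtain rates for the heat semigroup. These results concern the walk on the graph rather than the ambient SDE, and do not reach the smaller radii allowed in [2].

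**Finite volumes and weak consistency.** Lemma 2 adapts a classical finite-volume idea [10]: antisymmetric, consistent fluxes give convergence even when a scheme is not pointwise consistent. Gao, Liu and Wu [11] use this idea for a Voronoi scheme on point clouds. The closest estimate we know for proximity graphs is the discrete $H^{-1}$ consistency bound of García Trillos, Li and Venkatraman [12]. Theirs is probabilistic and much sharper for large radii, while ours is deterministic and elementary.

**Strong approximation of SDEs.** Coupling through a common noise and applying Gronwall's lemma is Itô's classical method [13]. Zhan and Sugiyama [14] use ambient comparisons of this kind for geometric schemes on a known manifold.

## 3 Background on manifold diffusions

### 3.1 Calculus on an embedded manifold

As in the proof in [1], $\mathcal M$ is a smooth, compact, connected $d$-dimensional manifold without boundary. We identify it with its image under an isometric embedding $F=(F^1,\dots,F^n)$ into $\mathbb R^n$. Let $V$ be its volume, $\mu$ its normalized volume measure, and $\Delta\le0$ its Laplace–Beltrami operator. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix. Smooth functions on $\mathcal M$ are Lipschitz for the Euclidean distance.

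Let $\pi(x)$ be the orthogonal projector onto $T_x\mathcal M$. The gradient of $F^a$ is the $a$-th column of $\pi$, so the product rule gives

$$\Delta(F^aF^b)-F^a\Delta F^b-F^b\Delta F^a=2\pi^{ab}.\tag{1}$$

### 3.2 The limiting process

Fix $c>0$ and a smooth tangent field $b$, extended to a bounded Lipschitz field on $\mathbb R^n$. For a standard Brownian motion $B$ in $\mathbb R^n$, consider

$$dY_t=(c\Delta F+b)(Y_t)\,dt+\sqrt{2c}\,\pi(Y_t)\,dB_t.\tag{2}$$

This is the Itô form of $dY=b(Y)\,dt+\sqrt{2c}\,\pi(Y)\circ dB$. For every starting point in $\mathcal M$ it has a unique strong solution, which stays in $\mathcal M$ and is the diffusion generated by $c\Delta+b\cdot\nabla$ [15, Sections 1.2, 3.1 and 3.2].

## 4 Data-driven diffusions and their convergence

Let $x_1,x_2,\dots$ be i.i.d. with law $\mu$, and put $X_N=\{x_1,\dots,x_N\}$. Let $\eta:\mathbb R\to[0,\infty)$ be nonincreasing, constant on $(-\infty,0]$ and zero on $(1,\infty)$, with

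$$\alpha=\int_{\mathbb R^d}\eta(|v|)\,dv>0,\qquad \sigma=\int_{\mathbb R^d}v_1^2\,\eta(|v|)\,dv,\qquad \kappa=\frac{2c\alpha}{\sigma}.$$

This includes the hard cutoff and all kernels of [1, Appendix C]. For a radius $\epsilon=\epsilon(N)$ and a function $u$ on $X_N$, write $u_i=u(x_i)$ and define

$$W_{ij}=\eta\Big(\frac{|x_i-x_j|}{\epsilon}\Big),\qquad m_i=\sum_jW_{ij},\qquad (L_Nu)_i=\frac{\kappa}{\epsilon^2m_i}\sum_jW_{ij}(u_j-u_i).\tag{3}$$

We apply $L_N$ to a smooth function by first restricting that function to $X_N$.

**The interpolated operator.** Following [1, Appendix C], partition $\mathcal M$ into transport cells $U_1,\dots,U_N$ with $\mu(U_i)=1/N$. Set

$$\delta=\max_i\sup_{x\in U_i}|x-x_i|,\qquad \theta=\epsilon+\delta/\epsilon.$$

The interpolated Laplacian on $L^2(\mu)$ is

$$\mathsf L=P^*L_NP,\qquad\text{where}\quad (Pg)_i=N\int_{U_i}g\,d\mu,\qquad P^*u=\sum_iu_i\mathbf 1_{U_i}.$$

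**The SDE.** In [1], nodal values are extended off the sample by a nearest-neighbour or $k$-nearest-neighbour lookup (Section 4 and Appendix F.1 there), or by an unspecified Lipschitz smoothing kernel (Appendix C there). We use one definition for these. A *lookup of radius $\rho$* is a map

$$\Lambda u(x)=\sum_i\lambda_i(x)u_i,\qquad x\in\mathbb R^n,$$

whose weights are Borel, nonnegative, sum to one, and satisfy

$$\lambda_i(x)>0\ \Longrightarrow\ |x-x_i|\le\operatorname{dist}(x,X_N)+\rho.\tag{4}$$

The nearest-neighbour lookup has radius $0$. Any average over $k$ nearest neighbours has radius $O(\delta+(k/N)^{1/d})$. The *smoothing lookup* of radius $\rho>0$ has the Lipschitz weights

$$\lambda_i(x)=\frac{m_i\varphi_x(x_i)}{\sum_jm_j\varphi_x(x_j)},\qquad \varphi_x(y)=\big(\operatorname{dist}(x,X_N)+\rho-|x-y|\big)_+.\tag{5}$$

The estimated drift and carré-du-champ are

$$\beta_N=\Lambda(L_NF),\qquad \Gamma_N^{ab}=\Lambda\big(L_N(F^aF^b)-F^aL_NF^b-F^bL_NF^a\big).$$

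The matrix $\Gamma_N(x)$ is a nonnegative combination of the matrices $(x_j-x_i)(x_j-x_i)^\top$, so it is positive semidefinite. An IMD is any weak solution of

$$d\mathsf X_t=(\beta_N+b)(\mathsf X_t)\,dt+\Gamma_N^{1/2}(\mathsf X_t)\,dB_t.\tag{6}$$

Laws and expectations of processes are taken with the sample held fixed.

> **Theorem 1.** Suppose that $\epsilon\to0$ and that $\delta/\epsilon\to0$ almost surely. Then the following hold for almost every sample.
>
> **(i)** For all $z\in\mathbb C\setminus(-\infty,0]$ and $g\in L^2(\mu)$,
> $$(z-\mathsf L)^{-1}g\to(z-c\Delta)^{-1}g\quad\text{in }L^2(\mu).$$
>
> **(ii)** Let $\Lambda$ be a lookup of radius $\rho\to0$, and assume one of the following:
>
> - **(a)** $N\epsilon^{d+2}/\log N\to\infty$, with $\Lambda$ arbitrary;
> - **(b)** $\Lambda$ is the smoothing lookup and $\theta=o(\rho^{2d+2})$.
>
> Let $\mathsf X$ solve (6) from starting points $\mathsf X_0\to y_0\in\mathcal M$, and let $Y$ solve (2) from $y_0$ with the same Brownian motion. Then, for every $T>0$,
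> $$\mathbb E\sup_{t\le T}|\mathsf X_t-Y_t|^2\to0.$$
> In particular, $\mathsf X\Rightarrow Y$ in $C([0,T];\mathbb R^n)$.

The proof is in Appendix C. The following remarks match this statement to [1, Theorem 2].

**Remark 1 (bandwidth).** Some lower bound on $\epsilon$ is necessary, since a graph without edges has $\mathsf L=0$. Put $\ell_N=(\log N/N)^{1/d}$ for $d\ge3$ and $\ell_N=(\log N)^{3/4}N^{-1/2}$ for $d=2$. The optimal transport cells used in [1] satisfy $\delta=O(\ell_N)$ almost surely [2, Theorem 2].

The radius chosen in [1, Appendix C and Corollary 1] is proportional to the square root of the transport scale, that is, $\epsilon\asymp\sqrt{\ell_N}$. For this choice $\delta/\epsilon\to0$, and

$$\frac{N\epsilon^{d+2}}{\log N}\asymp\begin{cases}(\log N)^{1/2},&d=2,\\ (N/\log N)^{(d-2)/(2d)},&d\ge3.\end{cases}$$

So at the bandwidth of [1], both conclusions hold for every lookup of vanishing radius. The energy inequalities quoted in [1] apply in the wider range $\delta\ll\epsilon\ll1$. Parts (i) and (ii)(b) cover this whole range, since one can always take $\rho=\theta^{1/(2d+3)}$.

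**Remark 2 (normalization).** The sign and kernel constant in (3) are those for which the limit is $c\Delta$. Then $Y_t=F(Z_{2ct})$, where $Z$ has generator $\frac12\Delta+(2c)^{-1}b\cdot\nabla$. The limit displayed in [1] is $F(Z_{ct})$ with $Z$ generated by $\frac12\Delta+b\cdot\nabla$. It is obtained by using $(c/2,\,cb)$ in place of $(c,b)$.

**Remark 3 (solutions and state space).** If the lookup weights are continuous, the coefficients of (6) are bounded and continuous, so a weak solution exists [13, Chapter 6]. For discontinuous weights we take a solution as given, as [1] does. Uniqueness is never needed.

At finite $N$ a solution generally leaves $\mathcal M$. For example, the nearest-neighbour IMD has constant drift and covariance inside each Voronoi cell when $b=0$, so it cannot stay on a sphere. This is why (ii) is stated for ambient paths. After projection onto $\mathcal M$, the convergence holds in $C([0,T];\mathcal M)$; see Appendix C.3.

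## 5 Numerical integration

The Euler–Maruyama scheme with step $h$ is well defined for every lookup:

$$\bar{\mathsf X}_{(k+1)h}=\bar{\mathsf X}_{kh}+h(\beta_N+b)(\bar{\mathsf X}_{kh})+\Gamma_N^{1/2}(\bar{\mathsf X}_{kh})\,(B_{(k+1)h}-B_{kh}).$$

Write $\bar t=h\lfloor t/h\rfloor$, and let $W_2$ denote the Wasserstein distance of order two.

> **Theorem 2.** Under the hypotheses of Theorem 1(ii), let $\bar{\mathsf X}_0\to y_0$ and let $h=h(N)\to0$ at any rate. Then, for almost every sample,
> $$\sup_{t\le T}W_2\big(\operatorname{Law}(\bar{\mathsf X}_{\bar t}),\operatorname{Law}(Y_t)\big)\to0.$$

The proof is in Appendix D.

## 6 Discussion

**Why the proof is shorter.** A variational proof must turn an arbitrary graph function into a function on $\mathcal M$ without increasing its energy by more than a factor $1+o(1)$. We never do this. We only restrict smooth functions to the graph, and the graph's own energy absorbs the error. For the paths, the limit is already a strong solution of a regular SDE, so it does not have to be recovered by compactness.

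**Limitations.** We make no claim about paths for unsmoothed lookups when condition (a) fails, which happens only below the bandwidth of [1]. As in [1], the kernel is compactly supported. The rates that the proof yields are not intended to be sharp.

## Appendix A. Kernel Averages on the Manifold

Throughout the appendices $N$ is large. Constants, including those in $O(\cdot)$, may depend on $\mathcal M,\eta,c,b,T,z$ and on fixed smooth functions. They do not depend on $N$, the sample, or the points at which an estimate is applied.

**Lemma 1.** For $|s|\le1$ let $k_s(x,y)=\eta(|x-y|/\epsilon+s)$. For $f\in C^\infty(\mathcal M)$ and $x\in\mathcal M$,

$$\frac V{\epsilon^{d}}\int k_s(x,y)\,d\mu(y)=\alpha+O(\epsilon+|s|),$$

$$\frac V{\epsilon^{d+2}}\int k_s(x,y)\big(f(y)-f(x)\big)\,d\mu(y)=\frac\sigma2\Delta f(x)+O(\epsilon+|s|).$$

*Proof.* Only points with $|x-y|\le2\epsilon$ contribute. They have the form $y=\exp_x(\epsilon v)$ with $|v|\le3$, and in these normal coordinates

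$$|x-y|/\epsilon=|v|+O(\epsilon^2),\qquad V\,d\mu(y)=\epsilon^d\big(1+O(\epsilon^2)\big)\,dv,$$

$$f(y)-f(x)=\epsilon\,df_x(v)+\tfrac12\epsilon^2\operatorname{Hess}f_x(v,v)+O(\epsilon^3).$$

Since $\eta$ is monotone, polar coordinates give, for $a\in\mathbb R$ and $t\ge0$,

$$\int_{|v|\le3}\big[\eta(|v|+a-t)-\eta(|v|+a+t)\big]dv\le C\int_{\mathbb R}\big[\eta(r-t)-\eta(r+t)\big]dr=2C\eta(0)t.\tag{7}$$

Apply (7) with $a=s$ and $t=O(\epsilon^2)$. Because $f(y)-f(x)=O(\epsilon)$, replacing $k_s$ by $\eta(|v|+s)$ and dropping the Jacobian error changes each left-hand side by $O(\epsilon)$. The term $df_x(v)$ is odd, so it now integrates to zero.

The remaining integrands are bounded. By (7) with $a=0$ and $t=|s|$, we may therefore replace $\eta(|v|+s)$ by $\eta(|v|)$ at a cost $O(|s|)$. Finally, $\int\eta(|v|)\,vv^\top dv=\sigma I$. ∎

## Appendix B. Consistency of Geometric Graphs

Put $m=\sum_im_i$. For complex functions on $X_N$, let $\langle u,v\rangle=m^{-1}\sum_im_iu_i\bar v_i$, with norm $\|\cdot\|$. By the symmetry of $W$,

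$$\mathcal E(u):=-\langle L_Nu,u\rangle=\frac{\kappa}{2\epsilon^2m}\sum_{i,j}W_{ij}|u_i-u_j|^2.$$

Write $\|u\|_{\mathcal E}^2=\|u\|^2+\mathcal E(u)$. For real $f\in C^\infty(\mathcal M)$, define the consistency error on $X_N$ by

$$r_f=L_Nf-c\Delta f.$$

**Lemma 2.** If $\theta\to0$, then $m_i=N\epsilon^d(\alpha+O(\theta))/V$, and

$$|\langle r_f,u\rangle|\le C\sqrt\theta\,\|u\|_{\mathcal E}\qquad\text{for every }u:X_N\to\mathbb C.$$

*Proof.* Take $s=2\delta/\epsilon$. For $x\in U_i$ and $y\in U_j$, the triangle inequality gives

$$k_s(x,y)\le W_{ij}\le k_{-s}(x,y).$$

Integrating over $y\in\mathcal M$ and using Lemma 1 gives the formula for $m_i$.

Let $w_{ij}$ and $\Phi_{ij}$ be the averages over $U_i\times U_j$ of $k_s(x,y)$ and of $k_s(x,y)(f(y)-f(x))$, respectively. Then $0\le w_{ij}\le W_{ij}$ and $\Phi_{ij}=-\Phi_{ji}$. Since every cell has measure $1/N$, Lemma 1 gives

$$\sum_jw_{ij}=\big(1+O(\theta)\big)m_i,\qquad \frac{\kappa}{\epsilon^2m_i}\sum_j\Phi_{ij}=c\Delta f(x_i)+O(\theta).\tag{8}$$

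Define the flux error

$$J_{ij}=W_{ij}\big(f(x_j)-f(x_i)\big)-\Phi_{ij}=(W_{ij}-w_{ij})\big(f(x_j)-f(x_i)\big)+O(\delta w_{ij}).$$

It is antisymmetric. We have $|f(x_j)-f(x_i)|\le C\epsilon$ whenever $W_{ij}>0$, and $\delta\le\theta\epsilon$. Together with the first part of (8), this gives

$$|J_{ij}|\le C\epsilon W_{ij},\qquad \sum_j|J_{ij}|\le C\theta\epsilon\,m_i.\tag{9}$$

The second part of (8) says that $r_f(x_i)=\frac{\kappa}{\epsilon^2m_i}\sum_jJ_{ij}+O(\theta)$. Summing by parts,

$$\langle r_f,u\rangle=\frac{\kappa}{2\epsilon^2m}\sum_{i,j}J_{ij}(\bar u_i-\bar u_j)+O(\theta\|u\|).$$

By Cauchy–Schwarz and (9), the double sum has modulus at most

$$\Big(\sum_{i,j}|J_{ij}|\Big)^{1/2}\Big(\sum_{i,j}|J_{ij}||u_i-u_j|^2\Big)^{1/2}\le C(\theta\epsilon m)^{1/2}\big(\epsilon^3m\,\mathcal E(u)\big)^{1/2}=C\epsilon^2m\sqrt{\theta\,\mathcal E(u)}.\qquad∎$$

The next lemma is needed only for case (ii)(a).

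**Lemma 3.** If $\epsilon\to0$ and $N\epsilon^{d+2}/\log N\to\infty$, then $\max_i|r_f(x_i)|\to0$ almost surely.

*Proof.* Condition on $x_i$. For $j\ne i$, take either $\psi_j=W_{ij}$ or $\psi_j=W_{ij}(f(x_j)-f(x_i))/\epsilon$. In each case the $\psi_j$ are i.i.d., bounded by $C$, and have variance at most $C\epsilon^d$. For fixed $a\in(0,1)$ and large $N$, Bernstein's inequality gives

$$\mathbb P\Big(\Big|\sum_{j\ne i}(\psi_j-\mathbb E\psi_j)\Big|>aN\epsilon^{d+1}\Big)\le2\exp\big(-a^2N\epsilon^{d+2}/C\big)\le N^{-3}.$$

Take a union bound over $i$, apply Borel–Cantelli for each rational $a$, and compute the means by Lemma 1 with $s=0$. Almost surely, uniformly in $i$,

$$m_i=\frac{N\epsilon^d}V\big(\alpha+o(1)\big),\qquad \sum_jW_{ij}\big(f(x_j)-f(x_i)\big)=\frac{N\epsilon^{d+2}}V\Big(\frac\sigma2\Delta f(x_i)+o(1)\Big).$$

Substituting in (3) proves the lemma. ∎

## Appendix C. Proof of Theorem 1

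**Proof Outline.** Part (i) follows by applying Lemma 2 to the resolvent error. For part (ii), we compare the coefficients of (6) at any $x\in\mathbb R^n$ with those of (2) at any $y\in\mathcal M$, and then apply Gronwall's lemma.

Fix a sample for which $\theta\to0$. In case (a), require also that Lemma 3 holds for the finitely many functions $F^a$ and $F^aF^b$.

### C.1 Resolvent Convergence

Let $\gamma>0$ be the distance from $0$ to the segment joining $1$ and $z$. For every $u$,

$$|\langle(z-L_N)u,u\rangle|=\big|z\|u\|^2+\mathcal E(u)\big|\ge\gamma\|u\|_{\mathcal E}^2.\tag{10}$$

Hence $R_N=(z-L_N)^{-1}$ exists and has norm at most $1/\gamma$. Since $PP^*=I$,

$$(z-\mathsf L)^{-1}=P^*R_NP+z^{-1}(I-P^*P).\tag{11}$$

The degree estimate in Lemma 2 gives $\|P^*u\|_{L^2}=(1+O(\theta))\|u\|$, and $P^*P$ is an orthogonal projection. The operators (11) are therefore uniformly bounded. So it suffices to treat $g=(z-c\Delta)f$ with $f$ a real eigenfunction of $\Delta$, because these smooth functions span a dense subspace.

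On $X_N$ set $u=R_Ng-f$. Then $(z-L_N)u=r_f$, so (10) and Lemma 2 give

$$\gamma\|u\|_{\mathcal E}^2\le|\langle r_f,u\rangle|\le C\sqrt\theta\,\|u\|_{\mathcal E}.$$

Thus $\|u\|\le C\sqrt\theta$. Since $f$ and $g$ are Lipschitz, the functions $Pg-g|_{X_N}$, $\;g-P^*Pg$ and $P^*(f|_{X_N})-f$ are uniformly $O(\delta)$. By (11),

$$\|(z-\mathsf L)^{-1}g-f\|_{L^2}\le C(\sqrt\theta+\delta)\to0.$$

This proves (i).

### C.2 Convergence of the Coefficients

We first show that

$$e_N:=\sup_{x\in\mathbb R^n}\Big(|\beta_N-c\Lambda(\Delta F)|+|\Gamma_N-2c\Lambda\pi|\Big)(x)\to0.\tag{12}$$

By (1), the entries of these two differences are $\Lambda r_{F^a}$ and $\Lambda(r_{F^aF^b}-F^ar_{F^b}-F^br_{F^a})$. It is therefore enough to show that $\Lambda(g\,r_f)\to0$ uniformly for the smooth real functions $f,g$ that occur here.

In case (a) this follows from Lemma 3, because $\Lambda$ is an average.

In case (b), definition (5) reads

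$$\Lambda(g\,r_f)(x)=\frac{\langle r_f,g\varphi_x\rangle}{\langle1,\varphi_x\rangle}.$$

On $X_N$, the function $\varphi_x$ is $1$-Lipschitz with values in $[0,\rho]$. Hence $\|g\varphi_x\|_{\mathcal E}\le C$, and Lemma 2 bounds the numerator by $C\sqrt\theta$.

For the denominator, let $x_*$ be a sample point nearest to $x$. Then $\varphi_x\ge\rho/2$ at all sample points within $\rho/2$ of $x_*$. Since $\delta\le\theta\le\rho/4$, their cells cover the part of $\mathcal M$ within $\rho/4$ of $x_*$, so there are at least $N\rho^d/C$ of them. As $m_i/m\ge1/(2N)$, the denominator is at least $\rho^{d+1}/C$. The ratio is $O(\sqrt\theta/\rho^{d+1})=o(1)$, which proves (12).

Now fix $x\in\mathbb R^n$ and $y\in\mathcal M$, and put $D=2|x-y|+\delta+\rho$. Since $\operatorname{dist}(x,X_N)\le|x-y|+\delta$, condition (4) shows that $|x_i-y|\le D$ whenever $\lambda_i(x)>0$. Write

$$A=\Gamma_N(x)/(2c),\qquad p=\pi(y),\qquad q=I-p.$$

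The maps $\Delta F$ and $\pi$ are Lipschitz, so

$$|\beta_N(x)-c\Delta F(y)|+|A-p|\le C(e_N+D).$$

In the normal directions the dependence on $D$ is quadratic. Indeed, $\pi(x_i)q=(\pi(x_i)-p)q$, so

$$\operatorname{tr}(qAq)\le Ce_N+\sum_i\lambda_i(x)\,|\pi(x_i)q|^2\le C(e_N+D^2).$$

This controls the square root even when $A$ is singular. We have $A^{1/2}-I=(A^{1/2}+I)^{-1}(A-I)$, where the first factor is a contraction. Therefore

$$|A^{1/2}-p|^2=|(A^{1/2}-I)p|^2+|A^{1/2}q|^2\le|(A-p)p|^2+\operatorname{tr}(qAq).$$

Put $\omega_N=e_N+\delta^2+\rho^2$, which tends to $0$. Since $e_N\le1$ and $b$ is Lipschitz, the last three displays give, for all $x\in\mathbb R^n$ and $y\in\mathcal M$,

$$\big|(\beta_N+b)(x)-(c\Delta F+b)(y)\big|^2+\big|\Gamma_N^{1/2}(x)-\sqrt{2c}\,\pi(y)\big|^2\le C\big(|x-y|^2+\omega_N\big).\tag{13}$$

### C.3 Convergence of the Paths

Equation (2) has a strong solution, so we may construct $Y$ from the Brownian motion that drives $\mathsf X$. Let

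$$v(t)=\mathbb E\sup_{s\le t}|\mathsf X_s-Y_s|^2.$$

This is finite, because all coefficients are bounded for fixed $N$. Subtract (2) from (6). Apply Cauchy–Schwarz to the drift, and Doob's inequality and the Itô isometry to the stochastic integral. Since $Y_s\in\mathcal M$, estimate (13) gives, for $t\le T$,

$$v(t)\le3|\mathsf X_0-y_0|^2+C\int_0^t\big(v(s)+\omega_N\big)\,ds.$$

By Gronwall's lemma,

$$v(T)\le C\big(|\mathsf X_0-y_0|^2+\omega_N\big)\to0.$$

The law of $Y$ does not depend on $N$, so $\mathsf X\Rightarrow Y$. This proves (ii). ∎

**Paths in $\mathcal M$.** Choose $r_0>0$ so that the nearest-point projection $\Pi$ onto $\mathcal M$ is continuous within distance $r_0$ of $\mathcal M$. Let $\tau$ be the first time at which $\mathsf X$ reaches that distance. The event $\{\sup_{t\le T}|\mathsf X_t-Y_t|<r_0\}$ has probability tending to one. On it, $\tau>T$ and $|\Pi\mathsf X_t-Y_t|\le2|\mathsf X_t-Y_t|$. Hence $\Pi\mathsf X_{\cdot\wedge\tau}\Rightarrow Y$ in $C([0,T];\mathcal M)$.

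**Other extensions of $b$.** If the extension of $b$ is only locally Lipschitz, run the same estimate with both processes stopped when $|\mathsf X-Y|$ first reaches $1$. It gives uniform convergence in probability on $[0,T]$, and hence the same convergence in law.

## Appendix D. Proof of Theorem 2

Extend the scheme to all times by

$$d\bar{\mathsf X}_t=(\beta_N+b)(\bar{\mathsf X}_{\bar t})\,dt+\Gamma_N^{1/2}(\bar{\mathsf X}_{\bar t})\,dB_t,$$

and let $v(t)=\mathbb E\sup_{s\le t}|\bar{\mathsf X}_s-Y_s|^2$. The coefficients of (2) are bounded, so $\mathbb E|Y_s-Y_{\bar s}|^2\le Ch$. Consequently

$$\mathbb E|\bar{\mathsf X}_{\bar s}-Y_s|^2\le2v(s)+Ch.\tag{14}$$

Repeat the argument of Appendix C.3, using (13) at $x=\bar{\mathsf X}_{\bar s}$ and $y=Y_s$. It gives

$$v(T)\le C\big(|\bar{\mathsf X}_0-y_0|^2+\omega_N+h\big)\to0.$$

The left side of (14) bounds the squared Wasserstein distance between the two laws, and the theorem follows. ∎
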